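# Factoring the Update: A Short Convergence Proof for AdagradPower

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence guarantees for **AdagradPower**, the version of Adagrad that receives the transformed gradient $(\operatorname{sign}(g_i)|g_i|^p)_i$. The difficulty is that the numerator and denominator of the update are correlated. We resolve it by **factoring one quadratic form**, with no proxy step size and no Young's inequality. A single estimate then gives both the low-noise and the high-noise theorem of Wang et al. (2025), with smaller constants. It also reveals a restriction on the stabilizer $\epsilon$ that their high-noise proof uses but their statement omits. We recover their bound on a larger range of $\epsilon$, show that it is false without any restriction, and give a replacement for every $\epsilon>0$ whose correction factor has the optimal order.

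## 1 Introduction

Adaptive optimizers divide each gradient coordinate by a running measure of its size. GradPower (Wang et al., 2025) first raises the magnitude of that coordinate to a power $p$. Its main theoretical support is a pair of non-convex convergence theorems with Adagrad as the base optimizer. One gives the rate $\mathcal O(\log T/\sqrt T)$ for $p<1$ under low noise. The other improves the explicit Adagrad bound of Défossez et al. (2022) by a constant factor for $p>1$ under high noise.

Both theorems must overcome the same obstacle: the denominator contains the current sample, so the expected update need not be a descent direction. The usual remedy substitutes a proxy denominator, estimates a difference of reciprocals, and absorbs the error into the descent term. We instead compare the mean gradient with the mean update directly. **Our contributions** are the following.

- **A two-line lemma.** One factorization controls the correlation (Lemma B.1). The rest of the proof is the smoothness inequality and a telescoping sum.
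- **One proof for both regimes.** Theorem 4.3 covers every $p>0$, and both guarantees follow by substitution. The low-noise theorem no longer needs the gradient bound $R$ to be less than $1$.
- **The role of $\epsilon$.** The original high-noise proof implicitly requires $\epsilon\le TR^{2p}$. We obtain its conclusion whenever $\epsilon\le 3TR^{2p}$. The conclusion can fail when $\epsilon\ge 25TR^{2p}$, and we determine the necessary correction up to a constant.

**Notations.** The signed power $|g|^p\operatorname{sign}(g)$ is written $g^p$, while squares keep their ordinary meaning. Powers, roots and quotients of vectors are taken coordinatewise. We write $[d]=\{1,\dots,d\}$, and $\mathbb E_t$ denotes expectation given the samples drawn before step $t$.

## 2 Related Works

**Powered gradients.** The signed power appears in the Powerball method (Yuan et al., 2019). Wang et al. (2025) combine it with Adagrad (Duchi et al., 2011). The assumptions below are theirs, and the results we reprove are their Theorems 5.8 and 5.11.

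**Proxy step sizes.** Ward et al. (2019) introduced proxies for scalar Adagrad, and charged the resulting error to the squared updates, whose sum is logarithmic. Défossez et al. (2022) gave a coordinatewise version, which Wang et al. (2025) adapt. Other proxies appear in Attia and Koren (2023), Hong and Lin (2024) and Liu (2026). We keep the strategy of charging errors to squared updates, along with its standard summation. What changes is the proof of the one-step estimate. The shortest earlier route to that estimate known to us comes from Hong and Lin, and Appendix A compares it with ours.

**Other treatments of the correlation.** Dividing by the previous denominator gives a telescoping error (Wang et al., 2023). This costs a term of order $\epsilon^{-1/2}$, whereas the high-noise theorem allows only $\log(1/\epsilon)$. Kavis et al. (2022) multiply the smoothness inequality by the denominator, which requires a scalar step size. Gratton and Toint (2026) avoid proxies under a noise condition stronger than bounded variance. *Our argument* is coordinatewise, keeps the logarithmic dependence on $1/\epsilon$, and adds no noise condition.

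## 3 The Factorization Approach

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be differentiable, with stochastic gradient $\boldsymbol g(\boldsymbol\theta)$ satisfying $\mathbb E[\boldsymbol g(\boldsymbol\theta)]=\nabla\mathcal L(\boldsymbol\theta)$. Fix $p,\eta,\epsilon>0$. Starting from $\boldsymbol\theta_1=\boldsymbol\theta_0$, **AdagradPower** draws a fresh sample $\boldsymbol g_t$ of $\boldsymbol g(\boldsymbol\theta_t)$ at each step $t\ge1$ and sets

$$
\boldsymbol b_t=\Big(\epsilon+\sum_{k=1}^t(\boldsymbol g_k^p)^2\Big)^{1/2},\qquad
\boldsymbol u_t=\frac{\boldsymbol g_t^p}{\boldsymbol b_t},\qquad
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\boldsymbol u_t. \tag{1}
$$

In particular, $b_{0,i}=\sqrt\epsilon$.

**The gradient as a product.** Fix a coordinate and condition on the past. The powered gradient is $bu$, the denominator times the update. Put $x=\mathbb E_t[bu]$ and $y=\mathbb E_t[u]$, and let $M$ bound all denominators. If $b$ were deterministic, we would have $x^2\le Mxy$. The cost of the correlation is therefore measured by $x^2-Mxy$.

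**Factoring the cost.** For every $a\in[0,M]$,

$$
x^2-Mxy\;\le\;x^2-Mxy+a(M-a)y^2\;=\;(x-ay)\big(x-(M-a)y\big). \tag{2}
$$

Take $a$ to be the previous denominator. The first factor is then $\mathbb E_t[(b-a)u]$, and $b-a$ is at most the size of one powered gradient. We never divide by $a$, so a small denominator causes no difficulty.

## 4 Theoretical Insights

### 4.1 An Illustrative Case Study

We first show why $\epsilon$ needs attention. For $p>1$, powering shrinks small gradients while leaving $\epsilon$ unchanged, and this can stall the method.

**Example 4.1.** Fix a horizon $T$ and a scale $s>0$, and take $d=1$, $p=3$. Let $\mathcal L$ be the Huber loss defined by $\mathcal L(0)=0$ and $\mathcal L'(\theta)=\max\{-s,\min\{\theta,s\}\}$. Let $g(\theta)=\mathcal L'(\theta)\pm3s$, with equally likely signs, and set

$$
\epsilon=s^2,\qquad \eta=s,\qquad \theta_0=s+64s^3T.
$$

Each step has length at most $\eta(4s)^3/\sqrt\epsilon=64s^3$. Hence the iterates stay in $[s,\infty)$ for $T$ steps, and **the gradient remains equal to $s$** throughout. Proposition 4.8 turns this into a lower bound.

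### 4.2 Convergence Guarantees

**Assumption 4.2.** There are constants $\mathcal L^\star$ and $H,R>0$ such that, for all $\boldsymbol\theta,\boldsymbol\theta'$:

- $\mathcal L(\boldsymbol\theta)\ge\mathcal L^\star$;
- $\|\nabla\mathcal L(\boldsymbol\theta)-\nabla\mathcal L(\boldsymbol\theta')\|_2\le H\|\boldsymbol\theta-\boldsymbol\theta'\|_2$;
- $\|\boldsymbol g(\boldsymbol\theta)\|_\infty+\epsilon\le R$ almost surely.

Write $\Delta=\mathcal L(\boldsymbol\theta_0)-\mathcal L^\star$. The benchmark is the Adagrad bound of Défossez et al. (2022, Theorem 1):

$$
A_T=\frac{2R}{\sqrt T}\left[\frac{\Delta}{\eta}+d\Big(2R+\frac{\eta H}{2}\Big)\log\Big(1+\frac{TR^2}{\epsilon}\Big)\right]. \tag{3}
$$

Both noise regimes imply the following alignment condition for some $\sigma>0$:

$$
\mathbb E[g_i^p(\boldsymbol\theta)]\,\nabla_i\mathcal L(\boldsymbol\theta)\ge\sigma|\nabla_i\mathcal L(\boldsymbol\theta)|^2
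\qquad(\boldsymbol\theta\in\mathbb R^d,\ i\in[d]). \tag{4}
$$

**Theorem 4.3 (AdagradPower, any power).** *Under Assumption 4.2 and (4), the iterates (1) satisfy, for every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\langle\nabla\mathcal L(\boldsymbol\theta_t),\boldsymbol g_t^p\rangle
\le\frac{\sqrt{\epsilon+TR^{2p}}}{T}\left[\frac\Delta\eta+d\Big(\frac{R^p}{\sigma}+\frac{\eta H}2\Big)\log\Big(1+\frac{TR^{2p}}\epsilon\Big)\right]. \tag{5}
$$

For $p=1$, unbiasedness gives (4) with $\sigma=1$. Défossez et al. assume $\epsilon\le R^2$, and in that case the right side of (5) is at most $A_T/\sqrt2$. Their Adagrad theorem is thus included.

**Low-noise regime.** Here the powered gradient behaves on average like the powered true gradient.

**Assumption 4.4 (Low-noise regime).** We have $0<p<1$, and for some $c>0$,

$$
\mathbb E[g_i^p(\boldsymbol\theta)]\,\nabla_i\mathcal L(\boldsymbol\theta)\ge c|\nabla_i\mathcal L(\boldsymbol\theta)|^{p+1}
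\qquad(\boldsymbol\theta\in\mathbb R^d,\ i\in[d]).
$$

**Theorem 4.5 (AdagradPower, low-noise regime).** *Under Assumptions 4.2 and 4.4, for every $T\ge1$,*

$$
\min_{1\le t\le T}\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|_{p+1}^{p+1}
\le\frac{\sqrt{\epsilon+TR^{2p}}}{cT}\left[\frac\Delta\eta+d\Big(\frac Rc+\frac{\eta H}2\Big)\log\Big(1+\frac{TR^{2p}}\epsilon\Big)\right].
$$

The right side is $\mathcal O(\log T/\sqrt T)$. This proves Theorem 5.8 of Wang et al. (2025), without its hypothesis $R<1$.

**High-noise regime.** Here the noise makes the alignment constant large.

**Assumption 4.6 (High-noise regime).** We have $p>1$, and (4) holds with $\sigma>R^{p-1}$.

**Theorem 4.7 (AdagradPower, high-noise regime).** *Let Assumptions 4.2 and 4.6 hold with $R<1$. For $T\ge1$, put $\rho=\epsilon/(TR^{2p})$. Then*

$$
\min_{1\le t\le T}\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|_2^2
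\le\frac{\sqrt{1+\rho}}{2}\cdot\frac{R^{p-1}}{\sigma}A_T. \tag{6}
$$

*In particular, the left side is at most $(R^{p-1}/\sigma)A_T$ whenever $\rho\le3$.*

Theorem 5.11 of Wang et al. (2025) states the bound $(R^{p-1}/\sigma)A_T$ with no condition on $\rho$. Its proof, however, uses $\sqrt{\tilde v_{t,i}+\epsilon}\le R^p\sqrt t$ for a nonnegative proxy $\tilde v_{t,i}$. That step forces $\rho\le1$, which Assumption 4.2 does not imply. So wherever the original proof is valid, (6) gives its conclusion with an extra factor of at most $1/\sqrt2$.

The unrestricted statement is false, as Example 4.1 shows.

**Proposition 4.8 (The correction is necessary).** *Fix $\rho>0$. For every sufficiently large $T$, there is an instance satisfying the hypotheses of Theorem 4.7, with $\epsilon/(TR^{2p})=\rho$, such that*

$$
\min_{1\le t\le T}\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|_2^2>\frac{\sqrt\rho}{5}\cdot\frac{R^{p-1}}\sigma A_T.
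$$

The uncorrected bound therefore has a counterexample for every $\rho\ge25$. For $\rho\ge1$, the factor $\sqrt{1+\rho}/2$ in (6) is within a factor of four of the best possible. All proofs are in Appendix B.

## 5 Conclusion

Both convergence theorems for AdagradPower follow from the factorization (2) and the usual summation. The argument also identifies how the high-noise bound depends on $\epsilon$. It uses bounded stochastic gradients and no momentum, as the original theorems do. We leave open whether a similar factorization shortens the known analyses beyond that setting.

## Appendix A. Relationship with Other Proofs

This appendix is a comparison only, and Appendix B does not depend on it. For one coordinate, let $h$ be the powered gradient, and let $a$ and $b$ be the previous and current denominators. Put $B=R^p$ and $M=\sqrt{\epsilon+TB^2}$.

**The conditional-moment proxy.** Défossez et al. (2022, Lemma 5.1) and Wang et al. (2025, Lemma D.1) use $\tilde b=(a^2+\mathbb E_t[h^2])^{1/2}$. They rationalize $1/b-1/\tilde b$ and split the error in two. Each part requires its own weighted Young inequality and moment estimates.

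**The upper-bound proxy.** Hong and Lin (2024, Lemmas 5.4–5.5) treat $p=1$ under a much broader noise model. In the present setting their proxy becomes $\tilde b=(a^2+B^2)^{1/2}$, which already shortens the original proof considerably. One still has to:

1. decompose the update around $h/\tilde b$;
2. prove $|1/b-1/\tilde b|\le B/(b\tilde b)$;
3. apply a weighted Young inequality to the error;
4. absorb one resulting term into the descent term;
5. eliminate the proxy using $B\le\tilde b\le M$.

**The factorization.** Our proof bounds the two factors in (2) and rescales. It has no auxiliary sequence, reciprocal estimate, weight to choose, or absorption step. The descent term is kept whole, which accounts for the factor $1/2$ in (6). Using the nonnegative product of the distances to the ends of an interval, here $a(M-a)$, is a classical device from proofs of the Kantorovich inequality and the variance bound of Bhatia and Davis (2000). We are not aware of an earlier use of (2) for adaptive optimizers.

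## Appendix B. Proofs in Section 4.2

### B.1 Key Lemma

**Lemma B.1 (Mean gradient and mean update).** *Let $b,u$ be bounded real random variables and let $a,B,M$ be constants. Suppose that $a,b\in[0,M]$ and $|b-a|\le B$ almost surely. Then $x=\mathbb E[bu]$ and $y=\mathbb E[u]$ satisfy*

$$
x^2\le M\big(xy+B\,\mathbb E[u^2]\big).
$$

*Proof.* Since $a(M-a)y^2\ge0$ and $|a+b-M|\le M$,

$$
\begin{aligned}
x^2-Mxy&\le(x-ay)\big(x-(M-a)y\big)=\mathbb E[(b-a)u]\;\mathbb E[(a+b-M)u]\\
&\le BM\,(\mathbb E|u|)^2\le BM\,\mathbb E[u^2].\qquad\blacksquare
\end{aligned}
$$

### B.2 Proof of Theorem 4.3

Put $B=R^p$ and $M=\sqrt{\epsilon+TB^2}$. Since $|u_{t,i}|\le1$, all random variables below are bounded.

**One step.** Fix $t\in[T]$ and $i\in[d]$. From $b_{t,i}^2=b_{t-1,i}^2+(g_{t,i}^p)^2$ and $|g_{t,i}^p|\le B$, we get

$$
0<b_{t-1,i}\le b_{t,i}\le M,\qquad b_{t,i}-b_{t-1,i}\le B.
$$

Condition on the past, and apply Lemma B.1 with $(a,b,u)=(b_{t-1,i},b_{t,i},u_{t,i})$. For $x=\mathbb E_t[g_{t,i}^p]$, it gives

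$$
\frac{x^2}{M}\le x\,\mathbb E_t[u_{t,i}]+B\,\mathbb E_t[u_{t,i}^2].
$$

Let $G=\nabla_i\mathcal L(\boldsymbol\theta_t)$. If $G\ne0$, then (4) says $Gx\ge\sigma G^2>0$, so $0<G/x\le1/\sigma$. Multiplying by $G/x$ yields

$$
\frac{Gx}{M}\le G\,\mathbb E_t[u_{t,i}]+\frac B\sigma\,\mathbb E_t[u_{t,i}^2]. \tag{7}
$$

This also holds trivially when $G=0$.

**Summation.** By $H$-smoothness,

$$
\langle\nabla\mathcal L(\boldsymbol\theta_t),\boldsymbol u_t\rangle\le\frac{\mathcal L(\boldsymbol\theta_t)-\mathcal L(\boldsymbol\theta_{t+1})}{\eta}+\frac{\eta H}2\|\boldsymbol u_t\|_2^2.
$$

Sum (7) over $i$ and $t$, take expectations, and insert this inequality. The loss values telescope, leaving

$$
\frac1M\sum_{t=1}^T\mathbb E\langle\nabla\mathcal L(\boldsymbol\theta_t),\boldsymbol g_t^p\rangle
\le\frac\Delta\eta+\Big(\frac B\sigma+\frac{\eta H}2\Big)\,\mathbb E\sum_{t=1}^T\|\boldsymbol u_t\|_2^2.
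$$

Finally, $1-z\le\log(1/z)$ for $z>0$ gives

$$
u_{t,i}^2=1-\frac{b_{t-1,i}^2}{b_{t,i}^2}\le\log\frac{b_{t,i}^2}{b_{t-1,i}^2},
\qquad\text{so}\qquad
\sum_{t=1}^T\|\boldsymbol u_t\|_2^2\le d\log\frac{M^2}{\epsilon}.
$$

Substituting and multiplying by $M/T$ proves (5). $\blacksquare$

### B.3 Proof of Theorem 4.5

Unbiasedness gives $|\nabla_i\mathcal L|\le R$. Since $p<1$, it follows that $|\nabla_i\mathcal L|^{p+1}\ge R^{p-1}|\nabla_i\mathcal L|^2$. Hence (4) holds with $\sigma=cR^{p-1}$, and Theorem 4.3 applies with $R^p/\sigma=R/c$. By Assumption 4.4, the left side of (5) is at least $c\min_t\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|_{p+1}^{p+1}$. Divide by $c$. $\blacksquare$

### B.4 Proof of Theorem 4.7

By (4), the left side of (5) is at least $\sigma\min_t\mathbb E\|\nabla\mathcal L(\boldsymbol\theta_t)\|_2^2$. Since $R^p/\sigma<R$ and $R^{2p}\le R^2$, the bracket in (5) is at most the bracket in (3). The prefactor in (5) is

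$$
\frac{\sqrt{\epsilon+TR^{2p}}}{T}=\frac{\sqrt{1+\rho}}2\cdot R^{p-1}\cdot\frac{2R}{\sqrt T}.
$$

Dividing by $\sigma$ gives (6). $\blacksquare$

### B.5 Proof of Proposition 4.8

Take Example 4.1 with $s^2=1/(125\sqrt{\rho T})$, where $T$ is large enough that $s<1/5$. Set

$$
\mathcal L^\star=0,\qquad H=1,\qquad R=5s<1,\qquad\sigma=27s^2.
$$

Assumption 4.2 holds because $|g|+\epsilon\le|g|+\sqrt\epsilon\le5s$. With $G=\mathcal L'(\theta)$, we have $G\,\mathbb E[g^3]=G^4+27s^2G^2\ge\sigma G^2$. Also $\sigma>25s^2=R^{p-1}$, so Assumption 4.6 holds. The choice of $s$ gives $\epsilon/(TR^6)=1/(5^6Ts^4)=\rho$.

As shown in Section 4.1, $|\mathcal L'(\theta_t)|^2=s^2$ for all $t\le T$. On the other hand, $\Delta\le s\theta_0=s^2(1+64s^2T)$. Therefore, as $T\to\infty$,

$$
\frac{1}{s^2}\cdot\frac{R^{p-1}}{\sigma}A_T
\le\frac{25}{27}\cdot\frac{10+640s^2T+105\log(1+25T)}{\sqrt T}
\;\longrightarrow\;\frac{128}{27\sqrt\rho}<\frac5{\sqrt\rho}.
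$$

For all sufficiently large $T$, this gives $s^2>(\sqrt\rho/5)(R^{p-1}/\sigma)A_T$. $\blacksquare$
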